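# Fits with Identical Residual Distributions and the Breakdown Rate of Regression Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate (BR) compares the maximum bias of a regression estimate with that of the least median of squares (LMS) as the contamination fraction $\epsilon$ tends to $1/2$. We ask how small it can be if the only requirement is that two fits with the same residual distribution are accepted or rejected together. This covers the set of minimizers of any criterion of the residual distribution, even a criterion chosen from the data. We use the Gaussian model without intercept and take the bias over all accepted fits.

For $p\ge4$ regressors we construct a contaminated distribution under which every fit near the truth has exactly the same residual distribution as a distant fit. Consequently $BR\ge 1/(6e)$, and at no $\epsilon<1/2$ can such an estimate improve on LMS by more than an absolute factor. For $p=1$ no construction of this strength exists, and $BR=0$ is attained.

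# Chapter 1. Introduction

Many robust regression estimates choose the fit whose residual distribution minimizes some criterion. Their global robustness is described by the maximum bias curve $B_T(\epsilon)$. Mazzi (1991) summarized the last portion of this curve by the breakdown rate. For breakdown point $1/2$ it is

$$BR(T)=\lim_{\epsilon\uparrow1/2}B_T(\epsilon)/B_0(\epsilon),$$

where $B_0$ is the maximum bias of LMS. She computed it for S-, $\tau$- and MM-estimates. Berrendero, Mazzi, Romo and Zamar (1998) continued this work.

Put $\delta=1/2-\epsilon$. At the Gaussian model $B_0$ has order $\delta^{-1}\sqrt{\log(1/\delta)}$. The best order for unrestricted equivariant estimates is $\delta^{-1}$ (see He and Simpson, 1993, and Maronna and Yohai, 1993). So the baseline is a natural one only if the use of residuals forces the logarithm.

Martin, Yohai and Zamar (1989) proved that a least quantile estimate is min-max bias among M-estimates with a monotone loss and general scale. Yohai and Zamar (1993) extended this to *residual admissible* estimates. Roughly, these never select a fit when another fit has stochastically smaller absolute residuals. Mazzi quotes that result, in the proof of her Proposition 3, for all estimates that depend only on the residuals, but the published theorem assumes admissibility. The later bias formulas of Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007) also rest on monotonicity.

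Here we make no assumption on the criterion. It need not be monotone, continuous or equivariant. Like the criterion of an MM-estimate, it may depend on the underlying distribution, and it may do so in any way. The only obstacle left is that two fits can have *the same* residual distribution. We call such fits *twins*.

<u>EXAMPLE</u>: The classical two-point contamination makes the data symmetric between the true fit $0$ and a false fit $\theta^*$. Then $\theta$ and $\theta^*-\theta$ are twins for every $\theta$. This gives $\|\theta^*\|$ of order $\delta^{-1}$ (Proposition 2), so it does not account for the logarithm.

We show, at the Gaussian model, that the answer depends on the number of regressors.

- For $p\ge4$, twins alone force a bias of at least $cB_0(\epsilon)$ for every $\epsilon<1/2$, with $c>0$ absolute. They also force $BR\ge1/(6e)$ (Theorem 1).
- For $p=1$, twins force a bias of order at most $\delta^{-1}(\log\log(1/\delta))^{3/2}$ as $\delta\to0$. There is an equivariant estimate that respects twins and has $BR=0$ (Theorem 2).

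Chapter 2 gives the definitions and Chapter 3 an auxiliary construction. Chapters 4 and 5 prove the two theorems.

# Chapter 2. Residual Estimates and the Twin Radius

## 2.1 The Regression Model

The nominal law of $(y,x)\in\mathbb R\times\mathbb R^p$ is $H_0=\mathcal N(0,I_{p+1})$, so the true coefficient is $0$. For $0<\epsilon<1/2$ write

$$\delta=\tfrac12-\epsilon,\qquad m=1-\epsilon,\qquad L=\sqrt{2\log(1/\delta)}.$$

The neighborhood $\mathcal V_\epsilon$ consists of the laws $mH_0+\nu$, where $\nu$ is a positive measure of mass $\epsilon$.

For a finite signed measure $\mu$, let $F_{\mu,\theta}$ be its image under $(y,x)\mapsto y-\theta\cdot x$. We write $\mu f$ for $\int f\,d\mu$, and $N_s$ for the centered normal law with standard deviation $s$. Note that

$$N_1\{|r|>L\}\le\delta/L. \tag{2.1}$$

The letters $c,C$ denote positive constants that may change from line to line and never depend on $\epsilon$ or $H$.

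## 2.2 The Baseline Estimate

The maximum bias of LMS (Martin, Yohai and Zamar, 1989) is given by

$$1+B_0^2(\epsilon)=\left(\frac{q_+}{q_-}\right)^2,\qquad q_+=\Phi^{-1}\Big(1-\frac{\delta}{2m}\Big),\qquad q_-=\Phi^{-1}\Big(1-\frac1{4m}\Big).$$

Hence $B_0(\epsilon)=O(\sqrt\epsilon)$ as $\epsilon\to0$, and

$$B_0(\epsilon)\sim \frac{L}{\sqrt{2\pi}\,\delta}\quad\text{as }\delta\to0. \tag{2.2}$$

## 2.3 The Definition of the Twin Radius

**Definition:** The fits $\theta$ and $\tilde\theta$ are *twins* under $H$, written $\theta\sim\tilde\theta$, if $F_{H,\theta}=F_{H,\tilde\theta}$. A *residual estimate* assigns to each $H$ a nonempty set $T(H)\subset\mathbb R^p$ that contains all twins of its members. Its maximum bias is

$$B_T(\epsilon)=\sup\{\|\theta\|:\theta\in T(H),\ H\in\mathcal V_\epsilon\}.$$

Equivalently, $T(H)=\arg\min_\theta J_H(F_{H,\theta})$ for some criterion $J_H$ whose minimum is attained. S-, $\tau$-, MM-, CM- and generalized S-estimates have this form, whatever their loss functions. GM-estimates and projection estimates are not covered.

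The bias has to be taken over all solutions. With free tie-breaking, every estimate would be a minimizer of the constant criterion.

**Definition:** The *twin radius* is

$$R_p(\epsilon)=\sup_{H\in\mathcal V_\epsilon}R(H),\qquad R(H)=\inf_\theta\,\sup\{\|\tilde\theta\|:\tilde\theta\sim\theta\}.$$

**Proposition 1:** *Every residual estimate satisfies $B_T(\epsilon)\ge R_p(\epsilon)$. The twin radius is nondecreasing in $\epsilon$ and in $p$. Under $H\in\mathcal V_\epsilon$, every twin of $0$ has norm at most $B_0(\epsilon)$. In particular, $R_p(\epsilon)\le B_0(\epsilon)$.*

Proof: The first claim and monotonicity in $\epsilon$ follow from the definitions. Appending an independent standard normal regressor keeps $H$ in $\mathcal V_\epsilon$, and turns twins $\theta,\tilde\theta$ into twins $(\theta,u),(\tilde\theta,u)$. This gives monotonicity in $p$.

Let $\theta\sim0$ and $s^2=1+\|\theta\|^2$. The common residual law dominates both $mN_1$ and $mN_s$. Since $mN_1[-q_+,q_+]=1/2$, we have $mN_s\{|r|>q_+\}\le1/2$. This means $q_+/s\ge q_-$. □

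The next bound is the usual two-point argument (compare He and Simpson, 1993).

**Proposition 2:** *For all $p$, $\ R_p(\epsilon)\ge\tan\dfrac{\pi\epsilon}{2(1-\epsilon)}$, which is asymptotic to $1/(2\pi\delta)$.*

Proof: Take $p=1$. Let $f_0$ be the nominal density and $f_K$ its image under the involution $(y,x)\mapsto(y-Kx,-x)$. Then

$$\int\max(f_0,f_K)=1+\frac2\pi\arctan\frac K2.$$

Choose $K/2$ equal to the stated bound. Then $m\max(f_0,f_K)$ is the density of a law in $\mathcal V_\epsilon$ that is invariant under the involution. So $\theta\sim K-\theta$, and one of these has modulus at least $K/2$. □

# Chapter 3. Changing the Residuals of Some Fits Only

A heavy-tailed law need not be determined by its projections on an open set of directions. This limitation of the Cramér–Wold theorem is known; see Bélisle, Massé and Ransford (1997). We need a quantitative version. Let $Q$ be the standard Cauchy law and write $z=(y,x)$.

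**Lemma 1:** *There is a probability $\Gamma$ on $\mathbb R^{p+1}$, with density at least $c_p(1+\|z\|)^{-p-3}$, such that $F_{\Gamma,\theta}=Q$ for $\|\theta\|\le2$.*

Proof: Take independent $C_1,C_2,V$, with $C_i\sim Q$ and $V$ uniform on the ball of radius $1/2$ in $\mathbb R^p$. Put

$$y=(C_1+C_2)/2,\qquad w=(C_1-C_2)/2,\qquad x=wV.$$

Given $V$, and for $\|\theta\|\le2$, the residual is a convex combination of $C_1$ and $C_2$. It therefore has law $Q$.

The density of $(y,w)$ is at least $c(1+|y|+|w|)^{-4}$. Given $w$, the vector $x$ is uniform on the ball of radius $|w|/2$. Integrating over $2(1+\|z\|)\le w\le4(1+\|z\|)$ gives the density bound. □

**Lemma 2:** *Let $0<r<r'<1/2$. Let $\Xi$ be a finite signed measure of mass zero, symmetric under $z\mapsto-z$. Suppose its transform $\psi(\lambda,\omega)=\int\cos(\lambda y-\omega\cdot x)\,d\Xi$ is smooth and satisfies*

$$|\partial^\alpha\psi(\lambda,\omega)|\le\eta\, e^{-\lambda^2/20}\quad\text{for }\|\omega\|\le|\lambda|/2,\ \ |\alpha|\le p+4. \tag{3.1}$$

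*There is $A=A(p,r,r')$ such that, for every $j\ge A\eta$, some positive measure $\Omega$ of mass $j$ satisfies*

$$F_{\Omega,\theta}=\begin{cases}jQ-F_{\Xi,\theta},&\|\theta\|\le r,\\ jQ,&r'\le\|\theta\|\le2.\end{cases}$$

Proof: Let $\chi$ be smooth on $\mathbb R^p$, equal to $1$ for $\|\theta\|\le r$ and to $0$ for $\|\theta\|\ge r'$. For $\xi=(\lambda,\omega)$ put $g(\xi)=\chi(\omega/\lambda)\psi(\xi)$, with $g=0$ when $\lambda=0$.

The first factor is smooth off the origin, homogeneous of degree zero, and supported in the cone of (3.1). Both $\psi$ and its gradient vanish at the origin. Hence

$$|\partial^\alpha g(\xi)|\le C\eta\,\|\xi\|^{2-|\alpha|}e^{-c\|\xi\|^2},\qquad \xi\neq0,\ \ |\alpha|\le p+4.$$

Split $g$ by a smooth dyadic partition of unity into pieces supported where $2^{i-1}\le\|\xi\|\le2^{i+1}$, $i\in\mathbb Z$. Integration by parts bounds the inverse Fourier transform of the $i$th piece by

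$$C\eta\,2^{i(p+3)}e^{-c4^i}(1+2^i\|z\|)^{-p-4}.$$

Summing over $i$, the inverse transform $f$ of $g$ satisfies $|f(z)|\le C\eta(1+\|z\|)^{-p-3}$. It is real because $g$ is real and even, and $\int f=g(0)=0$.

By Lemma 1, $\Omega=j\Gamma-f\,dz$ is positive for $j\ge A\eta$. Since $g(\lambda,\lambda\theta)=\chi(\theta)\psi(\lambda,\lambda\theta)$, the residual image of $f\,dz$ at $\theta$ is $\chi(\theta)F_{\Xi,\theta}$. □

As a first use of Lemma 2, we obtain for all residual estimates the order $\sqrt\epsilon$ known for the classes of He (1991) and Yohai and Zamar (1993).

**Proposition 3:** *There is an absolute $c>0$ such that $R_p(\epsilon)\ge c\sqrt\epsilon$ for all $p$ and $0<\epsilon<1/2$.*

Proof: Take $p=1$ and replace $x$ by $\rho x$, with $0<\rho\le1$. The nominal law becomes $N_1\otimes N_\rho$. The measure $\Xi=m(N_1\otimes N_\rho-N_1\otimes N_0)$ has transform

$$me^{-\lambda^2/2}\big(e^{-\rho^2\omega^2/2}-1\big),$$

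which satisfies (3.1) with $\eta=C\rho^2$.

For $\rho=c\sqrt\epsilon$ with $c$ small, apply Lemma 2 with $j=\epsilon$, $r=1/4$, $r'=1/3$. Under $m(N_1\otimes N_\rho)+\Omega$, every fit in $[-1/4,1/4]$ has residual law $mN_1+\epsilon Q$. In the original units, all fits in $[-\rho/4,\rho/4]$ are twins. □

# Chapter 4. The Breakdown Rate with Four or More Regressors

We want residual laws that contain the sum $mN_s+mN_t$, with one term coming from the model and the other from the contamination. A twin will exchange the two roles.

The contamination has mass only $m-2\delta$, so a hole must be cut in its normal term, and the twin must see exactly the same hole. We cut ellipsoidal holes, because all projections of a uniform ellipsoid have the same shape. Matching the residual laws then reduces to matching three numbers.

## 4.1 The Contaminating Distribution

Take $p=4$ and fix $k\in(3/4,1)$. In this chapter constants may depend on $k$, and $\delta$ is small in terms of $k$. Put

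$$j=\delta^{5/4},\qquad h=2\delta+j,\qquad \ell=\frac{3e\sqrt{2\pi}\,\delta}{k},\qquad M=kL,\qquad\sigma=\frac{\ell}{k^2L}.$$

Multiply $y$ by $\sigma$. This multiplies all fits by $\sigma$ and preserves twins. The nominal law becomes $P=N_\sigma\otimes\mathcal N(0,I_4)$, and

$$F_{P,\theta}=N_{s(\theta)},\qquad s(\theta)^2=\sigma^2+\|\theta\|^2.$$

Let $\xi$ be uniform on the unit ball of $\mathbb R^3$, and let $D_w$ be the law of $w\xi_1$. Thus $v\cdot\xi$ has law $D_{\|v\|}$. Let $Z\sim N_1$ be independent of $\xi$. On $\mathbb R^3$, let $G$ be the standard normal law and define

$$U=\mathcal L(\ell\xi_1,\sqrt2\xi_2,\sqrt2\xi_3),\qquad X=\mathcal L(Z,\sqrt2\xi_2,\sqrt2\xi_3),\qquad Y=\mathcal L(Z,\sqrt2\xi_2,M\xi_3),$$

$$\mu=mG-hU+h(X-Y).$$

**Lemma 3:** *The measure $\mu$ is positive and has mass $\epsilon-j$.*

Proof: The mass is $m-h=\epsilon-j$.

On the support of $U$ we have $\|\zeta\|^2\le2$, so the density of $G$ there is at least $(2\pi)^{-3/2}/e$. The density of $hU$ there is

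$$\frac{3h}{8\pi\ell}=\frac h{2\delta}\cdot\frac k2\cdot\frac{(2\pi)^{-3/2}}e.$$

Hence $hU\le(k+o(1))\,mG$.

The density of $Y$ is at most $C\varphi(\zeta_1)$, where $\varphi=\Phi'$, and it vanishes unless $\zeta_2^2+\zeta_3^2\le M^2$. On that set the density of $G$ is at least $\varphi(\zeta_1)\delta^{k^2}/(2\pi)$. Hence $hY\le C\delta^{1-k^2}G$.

Together these give $hU+hY\le mG$ for small $\delta$. □

Let $\bar\mu$ and $\Xi$ be the images of $\mu$ and of $h(X-Y)$ under

$$\zeta\mapsto(y;x)=\big(\zeta_1;\ \zeta_1/k,\ -\sqrt\delta\,\zeta_2,\ -\sqrt\delta\,\zeta_3,\ 0\big).$$

The residual of this point at $\theta$ is $v(\theta)\cdot\zeta$, where

$$v(\theta)=\big(1-\theta_1/k,\ \sqrt\delta\,\theta_2,\ \sqrt\delta\,\theta_3\big).$$

The transform of $\Xi$ is

$$h\,e^{-(\lambda-\omega_1/k)^2/2}\Big[E\cos\big(\sqrt{2\delta}\,(\omega_2\xi_2+\omega_3\xi_3)\big)-E\cos\big(\sqrt\delta\,(\sqrt2\omega_2\xi_2+M\omega_3\xi_3)\big)\Big].$$

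The bracket and its derivatives up to order $8$ are bounded by $C\sqrt\delta\,L(1+\|\omega\|)$. On the cone $\|\omega\|\le|\lambda|/2$ we have $|\lambda-\omega_1/k|\ge|\lambda|/3$. So (3.1) holds with $\eta=C\delta^{3/2}L=o(j)$.

Take $\Omega$ of mass $j$ from Lemma 2, with $r=k/2$ and $r'=(1+k)/4$. Then

$$H=mP+\bar\mu+\Omega$$

is an $\epsilon$-contamination of $P$.

**Lemma 4:** *Write $v=v(\theta)$. The identity*

$$F_{H,\theta}=mN_{s(\theta)}+mN_{\|v\|}-hD_w+jQ \tag{4.1}$$

*holds in each of the following cases:*

- *(a) $\|\theta\|\le k/2$, with $w^2=\ell^2v_1^2+2v_2^2+2v_3^2$;*
- *(b) $(1+k)/4\le\|\theta\|\le2$ and $v_1v_3=0$, with $w^2=\ell^2v_1^2+2v_2^2+M^2v_3^2$.*

Proof: In case (a), $\Omega$ contributes $jQ$ and cancels the contribution of $h(X-Y)$. What remains of $\mu$ is $mG-hU$.

In case (b), $\Omega$ contributes only $jQ$. If $v_3=0$, then $X$ and $Y$ cancel, because their first two coordinates have the same joint law. The hole then comes from $U$. If $v_1=0$, then $U$ and $X$ cancel, because their last two coordinates have the same joint law. The hole then comes from $Y$. □

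## 4.2 The Twins

**Lemma 5:** *Under $H$, every $\theta$ with $\|\theta\|\le k/2$ has a twin $\tilde\theta$ with $\|\tilde\theta\|\ge(1+k)/4$.*

Proof: All estimates below are uniform in $\theta$. Put $\rho=\|\theta\|$, $s=s(\theta)$ and $t=\|v(\theta)\|$, and let $w$ be as in Lemma 4(a). For small $\delta$ we have $s\le1/2\le t\le2$.

*Matching the hole.* We have $w\ge\ell t\ge\ell s$. Also $w\le\ell v_1+\sqrt{2\delta}\,\rho\le\ell+\rho$, so the Cauchy–Schwarz inequality gives

$$w\le s\sqrt{\ell^2/\sigma^2+1}=s\sqrt{k^4L^2+1}\le Ms.$$

Move $\tilde v$ along quarter circles from $(s,0,0)$ to $(0,s,0)$ and then to $(0,0,s)$. Along this path $\|\tilde v\|=s$ and $\tilde v_1\tilde v_3=0$. The quantity

$$(\ell^2\tilde v_1^2+2\tilde v_2^2+M^2\tilde v_3^2)^{1/2}$$

passes continuously from $\ell s$ to $Ms$. Stop where it equals $w$, and set

$$\tilde\theta_1=k(1-\tilde v_1),\qquad\tilde\theta_2=\tilde v_2/\sqrt\delta,\qquad\tilde\theta_3=\tilde v_3/\sqrt\delta.$$

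Then $v(\tilde\theta)=\tilde v$ for every choice of $\tilde\theta_4$.

*Matching the other normal term.* We want $\tilde\theta_4$ such that $s(\tilde\theta)=t$. It exists provided

$$d:=t^2-\sigma^2-\tilde\theta_1^2-\tilde\theta_2^2-\tilde\theta_3^2\ge0.$$

Since $2(\tilde v_2^2+\tilde v_3^2)\le w^2=\ell^2v_1^2+2\delta(\theta_2^2+\theta_3^2)$, we have

$$\tilde\theta_2^2+\tilde\theta_3^2\le\rho^2-\theta_1^2+O(\delta),\qquad \tilde v_1=\rho+o(1).$$

The function $u\mapsto(1-u/k)^2+u^2$ is decreasing for $u\le k/2$, and $\theta_1\le\rho\le k/2$. Therefore

$$\begin{aligned}d&\ge(1-\theta_1/k)^2+\theta_1^2-\rho^2-k^2(1-\rho)^2-o(1)\\&\ge(1-\rho/k)^2-k^2(1-\rho)^2-o(1).\end{aligned}$$

This is positive for small $\delta$, because

$$(1-\rho/k)-k(1-\rho)=(1-k)\Big(1-\rho\,\frac{1+k}k\Big)\ge\frac{(1-k)^2}2.$$

With this choice, $\|\tilde\theta\|=\sqrt{t^2-\sigma^2}$ lies in $[(1+k)/4,2]$. Lemma 4 gives

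$$F_{H,\tilde\theta}=mN_t+mN_s-hD_w+jQ=F_{H,\theta}.\qquad\square$$

**Theorem 1:** *Let $p\ge4$. At the Gaussian model, with an absolute constant $c>0$,*

$$cB_0(\epsilon)\le R_p(\epsilon)\le B_0(\epsilon)\quad(0<\epsilon<1/2),\qquad\liminf_{\epsilon\uparrow1/2}\frac{R_p(\epsilon)}{B_0(\epsilon)}\ge\frac1{6e}.$$

*Hence every residual estimate satisfies $B_T(\epsilon)\ge cB_0(\epsilon)$ for all $\epsilon<1/2$, and $\liminf_{\epsilon\uparrow1/2}B_T(\epsilon)/B_0(\epsilon)\ge1/(6e)$.*

Proof: By Lemma 5, every class of twins contains a point of norm greater than $k/2$. In the original units, for small $\delta$,

$$R_p(\epsilon)\ge R_4(\epsilon)\ge\frac k{2\sigma}=\frac{k^4}{6e}\cdot\frac L{\sqrt{2\pi}\,\delta}.$$

Use (2.2) and let $k\uparrow1$ to obtain the lower limit.

In particular, $R_4\ge B_0/17$ on some interval $(\epsilon_1,1/2)$. On $(0,\epsilon_1]$ we have $B_0(\epsilon)\le C\sqrt\epsilon$, and Proposition 3 applies. The remaining claims follow from Proposition 1. □

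**Remark:** The distribution $H$ does not depend on the estimate. If any criterion of the residual distribution has a unique minimizer under $H$, that minimizer lies outside the ball of Lemma 5.

# Chapter 5. The Breakdown Rate with One Regressor

The twins of Chapter 4 follow a path that bends through several coordinates. With one regressor they must be close to mirror images, and we show that this is too rigid.

## 5.1 The Position of the Twins

Let $p=1$, let $\delta$ be small, and let $H=mH_0+\nu\in\mathcal V_\epsilon$. In Sections 5.1 and 5.2 we suppose that

$$R(H)>B\ge1/\delta.$$

Thus every fit has a twin of modulus greater than $B$. Let $K$ be such a twin of $0$. Changing the sign of $x$ if necessary, Proposition 1 and (2.2) give $B<K\le CL/\delta$.

We use the coordinates $a=y$ and $b=y-Kx$. The residual at $\theta$ is $(1-\theta/K)a+(\theta/K)b$. Under $H_0$,

$$a\sim N_1,\qquad b\sim W:=N_{\sqrt{1+K^2}},$$

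and the conditional density of $b$ given $a$ is at most $1/K$.

Let $\nu_a,\nu_b$ be the marginals of $\nu$. The relation $0\sim K$ says that

$$\nu_a-mW=\nu_b-mN_1. \tag{5.1}$$

The negative part of this signed measure is at most $mW$ on $[-L,L]$ and at most $mN_1$ elsewhere. Its total mass is negative. So, by (2.1), in total variation norm,

$$\|\nu_a-mW\|=\|\nu_b-mN_1\|\le CL/K. \tag{5.2}$$

In particular,

$$\nu\{|a|\le2L\}+\nu\{|b|>L\}\le CL/K. \tag{5.3}$$

**Lemma 6:** *If $|\theta|\le B/4$, $\tilde\theta\sim\theta$ and $|\tilde\theta|>B$, then $\tilde\theta=K-\theta+O(L)$.*

Proof: By (5.2), $F_{H,\theta}$ gives mass at least $0.9$ to $[-4K,4K]$. It also dominates $mN_{\sqrt{1+\tilde\theta^2}}$. Hence $|\tilde\theta|\le4K$.

For $|u|\le4K$ and $|\lambda|\le2/K$, (5.2) and (5.3) show that the characteristic function of $F_{H,u}$ at $\lambda$ is

$$me^{-\lambda^2u^2/2}+me^{-\lambda^2(K-u)^2/2}+O(L/K).$$

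Put $A(u)=e^{-u^2/K^2}$, and take $\lambda=\sqrt2/K$ and $\lambda=2/K$. The pairs

$$\{A(\theta),A(K-\theta)\}\quad\text{and}\quad\{A(\tilde\theta),A(K-\tilde\theta)\}$$

then have the same sum and the same sum of squares, up to $O(L/K)$. The members of the first pair differ by at least $e^{-1/16}-e^{-9/16}$. So the unordered pairs agree up to $O(L/K)$.

It follows that $\{\theta^2,(K-\theta)^2\}$ and $\{\tilde\theta^2,(K-\tilde\theta)^2\}$ agree up to $O(LK)$. But $\tilde\theta^2-\theta^2\ge15B^2/16$, and $B^2/(LK)\to\infty$ as $\delta\to0$. Therefore

$$\tilde\theta^2=(K-\theta)^2+O(LK),\qquad(K-\tilde\theta)^2=\theta^2+O(LK).$$

The second relation gives $\tilde\theta>0$, and the first gives the claim. □

## 5.2 A Test Function

Put $\kappa=B/(5K)$, so that $c/L\le\kappa\le1/5$. Define

$$\psi(r)=\int_1^L\mathbf 1\{|r|\le u\}\frac{du}u=\log^+\frac{L}{\max(|r|,1)},$$

$$\Psi(a,b)=\frac1{2\kappa}\int_{-\kappa}^{\kappa}\big[\psi(b+\tau a)-\psi(a+\tau b)\big]\,d\tau.$$

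We bound $H\Psi$ from below using the twins, and from above using the fact that $\nu$ has less mass than $mH_0$.

Let $g_{\gamma,u}(a,b)$ be the length of $\{\tau\in[-\gamma,\gamma]:|b+\tau a|\le u\}$. Two intervals of given lengths overlap most when they are concentric, and the overlap is unchanged while one contains the other. Hence

$$g_{\gamma,u}(a,b)\le g_{\gamma,u}(a,0),\quad\text{with equality unless }\big|\gamma|a|-u\big|<|b|. \tag{5.4}$$

**Lemma 7:** $H\Psi\ge-C(\log L)^{3/2}/B$.

Proof: Put $\kappa_0=L^2/K$, which is less than $\kappa$ for small $\delta$. We split the integral over $\tau$ into two parts.

*The range $\kappa_0\le|\tau|\le\kappa$.* The fit $\theta=K\tau/(1+\tau)$ has modulus at most $B/4$ and residual $(a+\tau b)/(1+\tau)$. By Lemma 6 it has a twin $K/(1+\tilde\tau)$ with $|\tilde\tau-\tau|\le\Delta:=CL/K$. The residual of the twin is $(b+\tilde\tau a)/(1+\tilde\tau)$. So for $1\le u\le L$,

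$$H\{|a+\tau b|\le(1-2\Delta)u\}\le H\{|b+\tilde\tau a|\le u\}\le H\{|b+\tau a|\le u+\Delta|a|\}.$$

Integrating against $du/u$ gives

$$\begin{aligned}H\psi(a+\tau b)-H\psi(b+\tau a)\le{}&3\Delta\,H\{|a+\tau b|\le L\}\\&+\int_1^LH\{u<|b+\tau a|\le u+\Delta|a|\}\frac{du}u.\end{aligned}$$

By (5.3) and the conditional density bound, $H\{|a+\tau b|\le L\}\le C/L$. So the first term on the right is at most $C/K$.

For fixed $(a,b,u)$, the event in the second term holds on a set of $\tau$ of length at most $2\Delta$. If that set meets our range, then $|b|\le L+|a|$, which has $H_0$-probability at most $CL/K$. In that case we also have $|b|>L$ or $|a|\le4L/\kappa_0$, which has $\nu$-mass at most $C/L$ by (5.2). So the second term integrates over our range to at most $C(\Delta/L)\log L$.

Thus this range contributes at least $-C(\log L)/K$ to $2\kappa\,H\Psi$.

*The range $|\tau|\le\kappa_0$.* Fix $u\in[1,L]$. Write $g=g_{\kappa_0,u}$ and $w=2\sqrt{\log L}$. By (5.2),

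$$\nu\{|b|>w\}+\nu\big\{\big|\kappa_0|a|-u\big|<w\big\}\le Cw/L^2.$$

Since $0\le g\le2\kappa_0$, (5.4) and (5.2) give

$$Hg(a,b)\ge\nu g(a,0)-Cw/K\ge mWg(\cdot,0)-Cw/K.$$

In the other direction, (5.4) and (5.3) give

$$Hg(b,a)\le mWg(\cdot,0)+C\kappa_0L/K.$$

Subtract and integrate against $du/u$. This range contributes at least $-C(\log L)^{3/2}/K$ to $2\kappa\,H\Psi$.

The lemma follows because $\kappa K=B/5$. □

**Lemma 8:** $H\Psi\le-\delta+C(\log L)/B$.

Proof: Put $f(a)=\Psi(a,0)$. Let $c_*=1+\log(1/\kappa)$, the average of $\log(1/|\tau|)$ over $[-\kappa,\kappa]$. Then $0\le f\le c_*$ and $2\le c_*\le1/\kappa$. Let $\bar f$ equal $c_*$ on $[-L,L]$ and $f$ elsewhere.

We first check that $\Psi(a,b)\le\bar f(a)$.

- If $|b|\ge|a|$, then $|b+\tau a|\ge|a+\tau b|$, so $\Psi\le0$.
- If $|b|<|a|<2$, then $\Psi\le\psi(0)-\psi(3)=\log3\le c_*$.
- If $|b|<|a|$ and $|a|\ge2$, then $a+\tau b$ keeps its sign and has modulus above $1$. As $\psi$ is convex on $[1,\infty)$, the average of $\psi(a+\tau b)$ is at least $\psi(a)$. By (5.4), the average of $\psi(b+\tau a)$ is at most that of $\psi(\tau a)$. So $\Psi\le f(a)$.

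By (5.1), $\nu_a\ge mW-mN_1$. The function $c_*-\bar f$ is nonnegative and vanishes on $[-L,L]$. With (2.1) and $m-\epsilon=2\delta$ we obtain

$$\nu\Psi\le\epsilon c_*-\nu_a(c_*-\bar f)\le mW\bar f-2\delta c_*+c_*\delta/L\le mW\bar f-\delta. \tag{5.5}$$

For $1\le|a|\le L$, the difference $c_*-f(a)$ is the average of $\log^+(1/|\tau a|)$, which is at most $1/(\kappa|a|)$. Hence

$$W(\bar f-f)\le\frac{2c_*+2\kappa^{-1}\log L}K\le\frac{C\log L}B. \tag{5.6}$$

Finally, $\Psi(a,b)=-\Psi(b,a)$. Write $\Psi(b,a)$ and $\Psi(b,0)=f(b)$ as integrals against $du/u$. Their integrands lie in $[-1,1]$. By (5.4) they coincide unless

$$\big|\kappa|b|-u\big|\le|a|\quad\text{or}\quad\big||b|-u\big|\le|a|.$$

These events have $H_0$-probability at most $C/(\kappa K)$. Therefore

$$H_0\Psi\le-Wf+C(\log L)/B. \tag{5.7}$$

Since $H\Psi=mH_0\Psi+\nu\Psi$, the bounds (5.5)–(5.7) prove the lemma. □

## 5.3 A Residual Estimate with Breakdown Rate Zero

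**Theorem 2:** *Let $p=1$. At the Gaussian model, for all sufficiently small $\delta$,*

$$\frac c\delta\le R_1(\epsilon)\le\frac{C\,(\log\log(1/\delta))^{3/2}}\delta.$$

*There is a regression, scale and affine equivariant residual estimate $T$, not depending on $\epsilon$, such that $T(H_0)=\{0\}$ and $B_T(\epsilon)\le R_1(\epsilon)+4/\delta$ for all $\epsilon<1/2$. It has breakdown point $1/2$ and $BR(T)=0$.*

Proof: The lower bound is Proposition 2. If $R(H)>B\ge1/\delta$, Lemmas 7 and 8 give $\delta\le C(\log L)^{3/2}/B$. This proves the upper bound.

Let $t_0$ and $d_0$ be the median and the median absolute deviation of $y/x$ given $x\ne0$, using midpoints when a median is not unique. Put

$$J(\theta)=\sup\{|\tilde\theta-t_0|:\tilde\theta\sim\theta\}.$$

Let $T(H)$ be the set of minimizers of $J$ if there are any. Otherwise let $T(H)=\{\theta:J(\theta)\le\inf J+d_0\}$. Since $J$ is constant on classes of twins, $T(H)$ contains all twins of its members. The construction is equivariant, and $T(H_0)=\{0\}$.

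For $H\in\mathcal V_\epsilon$, the conditional law of $y/x$ dominates $mQ$. It therefore has no atom of mass $1/2$ or more, and it gives mass above $1/2$ to $[-1/\delta,1/\delta]$. So $|t_0|\le1/\delta$ and $0<d_0\le2/\delta$.

Thus $T(H)$ is nonempty, and each of its members satisfies

$$|\theta|\le|t_0|+\inf J+d_0\le R(H)+4/\delta.$$

By Propositions 1 and 2, $B_T$ is finite below $1/2$ and diverges there. Comparison with (2.2) gives $BR(T)=0$. □

**Remark:** This estimate is defined on distributions, and we make no claim about its sample version. It shows that Theorem 1 needs a restriction on $p$.

## 5.4 Conclusions

- With four or more regressors, LMS has the best possible order of maximum bias among residual estimates at the Gaussian model, uniformly in $\epsilon$ and $p$. No choice of loss, preliminary scale or data-driven tuning of the criterion removes its logarithmic factor. This supports Mazzi's baseline, up to a constant, for the whole class.
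- With one regressor, the logarithmic factor is not forced by the use of residual distributions alone.
- We have not determined the order of $R_p$ for $p=2,3$, the best constant in Theorem 1, or whether the iterated logarithm in Theorem 2 is needed.

# Bibliography

Bélisle, C., Massé, J.-C. and Ransford, T. (1997), When is a probability measure determined by infinitely many projections?, *Ann. Probab.*, **25**, 767–786.

Berrendero, J.R., Mazzi, S., Romo, J. and Zamar, R.H. (1998), On the explosion rate of maximum-bias functions, *Canad. J. Statist.*, **26**, 333–351.

Berrendero, J.R., Mendes, B.V.M. and Tyler, D.E. (2007), On the maximum bias functions of MM-estimates and constrained M-estimates of regression, *Ann. Statist.*, **35**, 13–40.

Berrendero, J.R. and Zamar, R.H. (2001), Maximum bias curves for robust regression with non-elliptical regressors, *Ann. Statist.*, **29**, 224–251.

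He, X. (1991), A local breakdown property of robust tests in linear regression, *J. Multivariate Anal.*, **38**, 294–305.

He, X. and Simpson, D.G. (1993), Lower bounds for contamination bias: globally minimax versus locally linear estimation, *Ann. Statist.*, **21**, 314–337.

Maronna, R.A. and Yohai, V.J. (1993), Bias-robust estimates of regression based on projections, *Ann. Statist.*, **21**, 965–990.

Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989), Min-max bias robust regression, *Ann. Statist.*, **17**, 1608–1630.

Mazzi, S.V.T. (1991), *A New Measure of Quantitative Robustness*, M.Sc. thesis, University of British Columbia.

Yohai, V.J. and Zamar, R.H. (1993), A minimax-bias property of the least $\alpha$-quantile estimates, *Ann. Statist.*, **21**, 1824–1842.
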